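# Imitation in Cooperative Multiarmed Bandits: Tight Regret Bounds with Strictly Local Information

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider $M$ agents on a graph who face the same stochastic multi-armed bandit (MAB) for $T$ rounds. Leaders see nearby choices and rewards, followers see only choices, and no messages are sent. When one leader observes $S$ agents, the known regret bound contains the product $(M/S)\ln T$. We give a policy that turns this product into a sum, and we prove a matching finite-time lower bound on every connected graph. The policy also attains the centralized Lai–Robbins constant for Bernoulli rewards. We extend these results to any set of leaders, up to a lower-order term.**

## I. Introduction

A group that learns by imitation needs little communication, but it repeats the experiments of its leaders along with their discoveries. The stochastic MAB problem makes this cost measurable. Lai and Robbins [1] determined how often a single learner must try an inferior arm, and Anantharam *et al.* [2] did so for a centrally controlled group. Upper Confidence Bound (UCB) policies attain the single-agent rate [3], [4].

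Kolla *et al.* [5] studied networks in which followers copy an adjacent leader. Landgren, Srivastava, and Leonard [6] allowed chains of imitation. For one leader with $S-1$ neighbors, their UCB-Partition algorithm comes with the bound

$$\sum_{k=1}^M\mathbb E[n_i^k(T)]\le \frac MS\cdot\frac{8\ln T}{\Delta_i^2}+M^3\Big(1+\frac{\pi^2}3\Big)+(M-1)\,\mathrm{diam}. \tag{1}$$

Here $n_i^k(T)$ counts agent $k$'s selections of an arm with gap $\Delta_i$, and diam is the length of the longest chain. (Theorem 1 of [6] prints $\Delta_i$, while its proof gives $\Delta_i^2$.) They asked for sharper upper bounds and for a tight lower bound in terms of the graph.

Later algorithms remove the factor $M/S$ by giving agents more information. In [7]–[9], agents exchange messages and all $M$ reward streams are used. The closest work is DPE2 by Wang *et al.* [10], in which a leader explores and sends its empirically best arm to the others. DPE2 is optimal as $T\to\infty$ with the instance fixed. That limit does not reveal the cost of observing only $S$ of the $M$ agents.

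In this paper we determine that cost in the information model of [6]. For $N$ arms with best arm $i^*$, let

$$H=\sum_{i\ne i^*}\frac1{\Delta_i},\qquad \bar H=\min\{H,\sqrt{NST}\},\qquad \Phi=\bar H\left(\frac MS+\ln\frac{eNST}{\bar H^2}\right). \tag{2}$$

With one leader and $\bar H\ge N\max\{8,S\}$, we show that the optimal worst-case group regret for a given $H$ is, up to universal constants, $\Phi$ plus the total delay from the leader to the agents. The policy knows neither $H$ nor $T$, and each follower only copies a neighbor or repeats itself. With several leaders, $\Phi$ remains the correct order for long horizons.

The main difficulty is to make the arms sampled and the arms passed to followers both have optimal regret. Decoupled bandits [11]–[13] also separate these two choices, but sampling is free there. Optimal single-agent policies [14], [15] control only the sampling cost. We control both with a stack in which greedy decisions pay for later exploration.

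Several ingredients are borrowed. The division of labor between leader and followers is from [10]. Our index and its peeling analysis adapt [4], [16], [17], and comparing sample counts across arms recalls [18]. Sample buffers come from [8], [19], and signaling through arm choices from [20].

Section II gives the model and the lower bound. Section III presents and analyzes the policies. Section IV contains examples, and Section V concludes.

## II. Background and Problem Formulation

### A. The Cooperative MAB Problem with Leaders and Followers

There are $N\ge2$ arms. Each selection of arm $i$ gives an independent reward in $[0,1]$ with mean $m_i$. The best arm $i^*$ is unique, $m^*=m_{i^*}$, and $\Delta_i=m^*-m_i$. The smallest positive gap is $\Delta_{\min}\ge 1/H$.

The $M\ge2$ agents are the vertices of a connected undirected graph of diameter $D$, and $L\ge1$ of them are leaders. After each round, every agent sees its neighbors' choices. A leader also sees its own reward and those of its neighbors. As in [6], a follower uses no rewards. Agents may randomize.

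An agent is *observed* if it is a leader or is adjacent to one, and $S$ is the number of observed agents. Let $h_k$ be the distance from agent $k$ to the nearest leader. The total delay and the group regret are

$$P=\sum_{k=1}^M\min\{T,h_k+1\},\qquad R(T)=\sum_{k=1}^M\sum_{i=1}^N\Delta_i\,\mathbb E[n_i^k(T)].$$

We write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence. The letter $C$ denotes universal constants, and $a\lesssim b$ means $a\le Cb$. Since $M/S\ge1$, differentiating (2) shows that $\Phi$ is nondecreasing in $H$. Hence $\Phi\ge\max\{2\bar H,\ln T\}$.

### B. Lower Bounds on Group Regret

If a policy has regret $o(T^\gamma)$ for every $\gamma>0$ on every Bernoulli instance, then on such instances [1], [2]

$$\liminf_{T\to\infty}\frac{\sum_k\mathbb E[n_i^k(T)]}{\ln T}\ge\frac1{\mathrm{kl}(m_i,m^*)},\qquad i\neq i^*. \tag{3}$$

The graph appears in finite time. Let $R^*(H,T)$ be the infimum over policies of the worst regret over instances with $\sum_{i\ne i^*}1/\Delta_i\le H$.

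**Proposition 1.** *For every connected graph and set of leaders, if $\bar H\ge8N$ then*
$$R^*(H,T)\ge\max\{\Phi/296,\;P/2\}.$$

*Proof.* We use two standard changes of measure [21, Chs. 14–16]. Fix a policy and write its worst regret as $\rho\bar H$. Put $\Delta=N/\bar H\le1/8$ and $\theta=NST/\bar H^2=ST\Delta^2/N\ge1$.

All choices are functions of the agents' randomization and the past rewards of observed agents. The divergence decomposition [21, Lemma 15.1] therefore counts only selections by observed agents. We also use $\mathrm{kl}(\frac12,\frac12+u)\le4u^2$ for $0\le u\le1/4$.

Under $\mathbb P_0$, let all arms be Bernoulli with mean $1/2$. Under $\mathbb P_i$, raise arm $i$ to $1/2+\Delta$. Each $\mathbb P_i$ with $i\ge1$ is in the class. For the observations before round $t$,
$$\sum_i\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le4\Delta^2S(t-1).$$
By Pinsker's and Jensen's inequalities, every agent $k$ satisfies
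$$\frac1N\sum_i\mathbb P_i(k\text{ selects }i\text{ in round }t)\le\frac1N+\sqrt{\frac{2\Delta^2S(t-1)}N}.$$
This is at most $3/4$ when $t-1\le N/(32S\Delta^2)$. Since $\theta\ge1$, at least $N/(32S\Delta^2)$ rounds $t\le T$ qualify. Each costs at least $M\Delta/4$ on average over $i$. Thus $128\rho\ge M/S\ge1$.

Under $\mathbb P_1$, some arm $j\ne1$ is selected at most $2\rho/\Delta^2$ times in expectation by the group. Obtain $\mathbb P'$ from $\mathbb P_1$ by raising arm $j$ to $1/2+2\Delta$. This instance is in the class, and $\mathrm{KL}(\mathbb P_1,\mathbb P')\le32\rho$.

Let $A$ be the event that $j$ is selected at least $MT/2$ times. By Markov's inequality, $\mathbb P_1(A)$ and $\mathbb P'(A^c)$ are each at most $2\rho\bar H/(\Delta MT)\le2\rho/\theta$. The Bretagnolle–Huber inequality [21, Theorem 14.2] gives
$$4\rho/\theta\ge\mathbb P_1(A)+\mathbb P'(A^c)\ge\tfrac12e^{-32\rho}.$$
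Since $8\rho\le e^{8\rho}$, we get $40\rho\ge\ln\theta$. Altogether, $296\rho\ge M/S+1+\ln\theta$.

Finally, induction on time shows that the first $h_k+1$ choices of agent $k$ do not depend on any reward. Averaging any instance over permutations of its arms therefore gives regret at least $(P/N)\sum_i\Delta_i$. The means $(1,0,\dots,0)$ yield at least $P/2$. □

The bound $\Phi/296$ would hold even if agents could exchange arbitrary messages instantly.

## III. Gated Imitation in the Multi-player MAB

We first analyze a single-learner routine and then run it on the network.

### A. Definitions and Notation

A leader replaces each reward $r$ that it uses by an independent Bernoulli($r$) variable, as in [22]. The samples of arm $i$ then form an i.i.d. Bernoulli($m_i$) sequence, independent across arms. Let $\hat\mu_{i,s}$ be the mean of the first $s$ samples.

Set $f(y)=\ln y+\sqrt{\ln y}$ for $y\ge1$ and $f(y)=0$ otherwise. For integers $s,x\ge1$, define

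$$Q_i(s,x)=\max\big\{q\in[\hat\mu_{i,s},1]:\ s\,\mathrm{kl}(\hat\mu_{i,s},q)\le f(x/s)\big\}+\frac1s. \tag{4}$$

We measure underestimation of the best arm by

$$Z_x=\sup_{s\ge1}\big(m^*-Q_{i^*}(s,x)\big)^+,\qquad K(z)=\#\{x\ge1:Z_x>z\}.$$

Since $Z_x$ is nonincreasing, $Z_x>z$ holds exactly when $x\le K(z)$.

**Lemma 1.** *For $z>0$ and $x\ge1$, $\mathbb E K(z)\lesssim z^{-2}$ and $\mathbb EZ_x\lesssim x^{-1/2}$.*

*Proof.* Write $\hat\mu_s=\hat\mu_{i^*,s}$. Assume $m^*<1$, as otherwise $Z_x=0$. Ville's inequality for Bernoulli likelihood ratios gives the maximal Chernoff bound

$$\mathbb P\big(\exists s\ge b:\ \hat\mu_s<m^*,\ \mathrm{kl}(\hat\mu_s,m^*)\ge u\big)\le e^{-bu}. \tag{5}$$

For $\delta>0$, cut $[a,2a)$ into $\lceil\delta\rceil$ equal intervals and apply (5) to each. Every exponent is at least $\delta/(1+1/\lceil\delta\rceil)\ge\delta-1$. With $\psi(\delta)=(1+\delta)e^{-\delta}$, we obtain

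$$\mathbb P\big(\exists s\in[a,2a):\ \hat\mu_s<m^*,\ s\,\mathrm{kl}(\hat\mu_s,m^*)\ge\delta\big)\le e\,\psi(\delta).$$

If $Z_x>z$, then some $s$ has $\hat\mu_s<m^*-z$ and $s\,\mathrm{kl}(\hat\mu_s,m^*-z)>f(x/s)$. For $p\le q\le r$ we have $\mathrm{kl}(p,r)\ge\mathrm{kl}(p,q)+\mathrm{kl}(q,r)$. With Pinsker's inequality, this gives $s\,\mathrm{kl}(\hat\mu_s,m^*)\ge f(x/s)+2sz^2$.

The function $\psi$ is decreasing and satisfies $\psi(u+v)\le\psi(u)\psi(v)$. Also, $\int_0^\infty\psi(f(y))\,dy=19$. Therefore

$$\mathbb EK(z)\le e\sum_{a=1,2,4,\dots}\psi(2az^2)\sum_{x\ge1}\psi\big(f(x/(2a))\big)\le38e\sum_{a=1,2,4,\dots}a\,\psi(2az^2)\le\frac{76e}{z^2}.$$

For the second claim, integrate $\mathbb P(Z_x>z)\le\min\{1,\mathbb EK(z)/x\}$ over $z$. □

### B. The Stack-UCB Routine

At each *step*, the routine *probes* one arm, receiving its next sample, and *advises* one arm. The first $N$ steps probe and advise each arm once.

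Afterwards the routine keeps a stack of arm labels, initially empty. The *level* $x$ is one plus the stack size. If arm $i$ has been probed $s_i$ times, the routine probes an arm $j$ maximizing $Q_j(s_j,x)$. With $s=s_j$, it then acts as follows.

(i) *Deposit:* if $s\ge x$, it advises $j$ and pushes $j$ onto the stack.

(ii) *Withdrawal:* if $s<x$, it pops $w=\lfloor(x/s)^{1/4}\rfloor$ entries and advises the first one popped.

We label this step $(j,s)$. No label occurs twice. We use three facts.

- **(F1)** A withdrawal ends at a level $y=x-w\ge\max\{s,x/2\}$, so it is always feasible. For $w=1$ this follows from $x>s$. For $w\ge2$ it follows from $x\ge sw^4\ge\max\{16s,8w\}$.
- **(F2)** The level never exceeds $\max_i s_i$, by induction.
- **(F3)** The entry in position $p$ from the bottom was deposited at level $p$. A withdrawal ending at level $y$ removes only positions $p\ge y$.

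**Lemma 2.** *Let $\nu_i$ and $\alpha_i$ count the probes and the advice of arm $i$ in the first $n$ steps, and let $H_n=\min\{H,\sqrt{Nn}\}$. Then*

$$\sum_i\Delta_i\,\mathbb E\alpha_i\lesssim H_n,\qquad \sum_i\Delta_i\,\mathbb E\nu_i\lesssim H_n\ln\frac{eNn}{H_n^2}. \tag{6}$$

*For $i\ne i^*$ and $0<\epsilon<\Delta_i/3$,*

$$\mathbb E\alpha_i\le\frac{CN}{\epsilon^2},\qquad \mathbb E\nu_i\le\frac{f(n)}{\mathrm{kl}(m_i+\epsilon,m^*-2\epsilon)}+\frac{CN}{\epsilon^2}. \tag{7}$$

*Proof.* The *cost* of a step is the gap of the probed arm. Initialization costs at most $\min\{n,N-1\}\le H_n$, so consider only later steps. A step $(j,s)$ at level $x$ satisfies

$$Q_j(s,x)\ge m^*-Z_x. \tag{8}$$

For $j\ne i^*$, call the step *low* if $Z_x>\Delta_j/2$. Call it *lucky* if the event
$$E_{j,s}=\{\hat\mu_{j,s}+1/s\ge m_j+\Delta_j/4\}$$
holds. If it is neither, (8) and Pinsker's inequality give

$$f(x/s)\ge s\Delta_j^2/8, \tag{9}$$

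so the step is a withdrawal.

*Step 1: lucky steps.* By Hoeffding's inequality,

$$\sum_s\mathbb P(E_{j,s})\le\frac8{\Delta_j}+\sum_{s\ge1}e^{-s\Delta_j^2/32}\le\frac{40}{\Delta_j^2}. \tag{10}$$

Their expected cost is thus at most $40H$. Separating gaps at $\lambda=\sqrt{N/n}$ also bounds it by $\lambda n+40N/\lambda$. Hence it is $O(H_n)$.

*Step 2: counting stack operations.* Fix an integer $K\ge0$. By (F1), a withdrawal $(j,s)$ ending at a level $y\le K$ has $s\le K$ and $x\le2K$. For each arm $j$, the total number of entries removed by such withdrawals is therefore at most

$$\sum_{s\le K}(2K/s)^{1/4}\le2K. \tag{11}$$

By (F3), an entry deposited at a level at most $K$ either remains in one of the bottom $K$ positions or is counted in (11) for some arm. In addition, at most $NK$ withdrawals start at a level at most $K$. Consequently,

$$\#\{\text{steps at levels }x\text{ with }Z_x>z\}\le4NK(z). \tag{12}$$

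A low step costs at most $2Z_x$. By (12) and Lemma 1, low steps have expected cost at most
$$2\lambda n+8N\int_\lambda^\infty\mathbb EK(z)\,dz\lesssim\sqrt{Nn},\qquad\lambda=\sqrt{N/n}.$$

*Step 3: low steps also cost $O(H)$.* A low withdrawal $(j,s)$ has $s<x\le K(\Delta_j/2)$. By Lemma 1, these withdrawals cost $O(H)$ in expectation.

A low deposit at level $p$ costs at most $2Y_p$, where $Y_p=Z_p\mathbb 1\{Z_p>\Delta_{\min}/2\}$ is nonincreasing in $p$. We bound the sum of $Y_p$ over all deposited entries. For $\beta>0$, put
$$\Gamma(\beta)=\int_0^\infty K(\max\{z,\beta\})\,dz,$$
so that $\mathbb E\Gamma(\beta)\lesssim1/\beta$. Note that

$$Z_p\mathbb 1\{Z_p>\beta\}=\int_0^\infty\mathbb 1\{p\le K(\max\{z,\beta\})\}\,dz. \tag{13}$$

Entries remaining on the stack contribute at most $\Gamma(\Delta_{\min}/2)$. The entries removed by a withdrawal $(j,s)$ ending at level $y$ contribute at most $wY_y$. By (11) and (13):

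- withdrawals with $j=i^*$ contribute at most $2\Gamma(\Delta_{\min}/2)$ in total;
- for each $j\ne i^*$, withdrawals with $Z_y>\Delta_j/2$ contribute at most $2\Gamma(\Delta_j/2)$ in total.

These terms have total expectation $O(H)$.

The remaining withdrawals have $j\ne i^*$ and $Z_x\le Z_y\le\Delta_j/2$, so they are not low. For $v>0$, define
$$V_s(v)=\sup_{y\ge v}(2y/s)^{1/4}Z_y,$$
with the supremum over integers. By (F1), $wY_y\le V_s(v)$ whenever $y\ge v$. Splitting the supremum into dyadic ranges and using Lemma 1 gives

$$\mathbb EV_s(v)\lesssim\sum_{r\ge0}\big(2^r\lceil v\rceil/s\big)^{1/4}\big(2^r\lceil v\rceil\big)^{-1/2}\lesssim(vs)^{-1/4}.$$

We always have $y\ge s$. If the step is not lucky, then (9), (F1), and $f(u)\le2\ln u+1$ for $u\ge1$ give
$$y\ge v_{j,s}:=\tfrac s4\,e^{s\Delta_j^2/16}.$$
The event $E_{j,s}$ depends only on samples of arm $j$, while $V_s$ depends only on samples of $i^*$. The remaining withdrawals of arm $j$ therefore contribute, in expectation, at most

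$$\sum_s\big[\mathbb P(E_{j,s})\,\mathbb EV_s(s)+\mathbb EV_s(v_{j,s})\big]\lesssim\sum_s\frac{\mathbb P(E_{j,s})+e^{-s\Delta_j^2/64}}{\sqrt s}\lesssim\frac1{\Delta_j}.$$

The last inequality follows by splitting at $s=\Delta_j^{-2}$ and using (10). Together with Step 2, this shows that low steps cost $O(H_n)$.

Every deposit of a suboptimal arm is low or lucky. Each entry is advised once when pushed and at most once when popped. This proves the first bound in (6).

*Step 4: the other probes.* These are withdrawals satisfying (9). Their values of $w$ sum to at most $n$, because at most $n$ entries are pushed. For any $\lambda>0$, those with $\Delta_j\le\lambda w$ thus cost at most $\lambda n$.

The others have $\Delta_j>\lambda$ and $x/s<(2w)^4<(2\Delta_j/\lambda)^4$. By (9), $s\lesssim\Delta_j^{-2}\ln(e\Delta_j/\lambda)$. The total cost is at most

$$\lambda n+C\sum_{j:\Delta_j>\lambda}\frac{\ln(e\Delta_j/\lambda)}{\Delta_j}.$$

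If $H\ge\sqrt{Nn}$, take $\lambda=\sqrt{N/n}$ and use $\ln(eu)\le u$. Otherwise take $\lambda=H/n$. Jensen's inequality with weights $1/(H\Delta_j)$ then bounds the sum by $H\ln\big(e(1+Nn/H^2)\big)$. This completes (6).

*Step 5: a fixed arm.* Set aside the steps $(i,s)$ with $Z_x>\epsilon$, $\hat\mu_{i,s}>m_i+\epsilon$, or $1/s>\epsilon$. Their expected number is $O(N/\epsilon^2)$ by (12), Lemma 1, and Hoeffding's inequality. By (8) and (F2), every other step $(i,s)$ satisfies
$$0<s\,\mathrm{kl}(m_i+\epsilon,m^*-2\epsilon)\le f(x/s)\le f(n).$$
Such a step is a withdrawal, and the last inequality bounds $s$. This proves (7). □

### C. Gated-Partition Algorithm

Suppose there is one leader. Fix a shortest-path tree rooted at it, so that agent $k$ has depth $h_k$.

(i) *Followers.* In round 1, each follower selects a uniformly random arm. Afterwards it selects the arm its parent selected in the previous round. The one exception is the *gate*: in odd rounds, a follower at depth two repeats its own previous arm.

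(ii) *Leader.* The leader keeps a buffer of unused samples for each arm. Before round $2r-1$, it runs Stack-UCB from the buffers until the routine requests an arm $a_r$ whose buffer is empty.

If $a_r$ has never been probed, let $b_r=a_r$. Otherwise, draw one of the last $S$ steps that probed $a_r$ uniformly at random, and let $b_r$ be its advice.

The leader selects $a_r$ in round $2r-1$ and $b_r$ in round $2r$. It fills the buffer of $a_r$ with $S$ samples: its own from round $2r-1$ and its neighbors' from round $2r$.

Each batch consists of fresh independent samples, so Lemma 2 applies to the leader's routine.

### D. Expected Cumulative Regret of Gated-Partition

**Theorem 1.** *On every connected graph with one leader, and for every $T\ge1$, Gated-Partition satisfies*

$$R(T)\le C\Phi+\Big(3M+\frac PN\Big)\sum_i\Delta_i. \tag{14}$$

*For $i\ne i^*$ and $0<\epsilon<\Delta_i/3$, it also satisfies*

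$$\sum_{k=1}^M\mathbb E[n_i^k(T)]\le\frac{\ln(ST)+\sqrt{\ln(ST)}}{\mathrm{kl}(m_i+\epsilon,m^*-2\epsilon)}+\frac{CNM}{S\epsilon^2}+3M+\frac PN. \tag{15}$$

*In particular,*

$$\limsup_{T\to\infty}\frac{\sum_k\mathbb E[n_i^k(T)]}{\ln T}\le\frac1{\mathrm{kl}(m_i,m^*)}. \tag{16}$$

*Proof.* A follower at depth one selects $a_r$ in round $2r$ and $b_r$ in round $2r+1$. A follower at depth $h\ge2$ selects a uniformly distributed arm in each of its first $h+1$ rounds. It then selects $b_r$ in rounds $2r+h$ and $2r+h+1$. Thus each $a_r$ accounts for at most $S$ selections, each $b_r$ for at most $2M$, and at most $P$ other selections occur, all uniformly distributed.

By round $T$, the routine has completed at most $n=ST$ steps. Unless $r$ is the first request for its arm, associate with $r$ the last $S$ steps that probed $a_r$. These steps consumed the previous batch of that arm, so the associated sets are disjoint. Counting the indices with $2r-1\le T$ gives
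$$\#\{r:a_r=i\}\le1+\frac{\nu_i}S,\qquad\mathbb E\,\#\{r:b_r=i\}\le1+\frac{\mathbb E\alpha_i}S.$$
Hence
$$\sum_k\mathbb E[n_i^k(T)]\le\mathbb E\nu_i+\frac{2M}S\,\mathbb E\alpha_i+3M+\frac PN.$$
Now (6) gives (14), and (7) gives (15). Letting $T\to\infty$ and then $\epsilon\to0$ gives (16). □

By Pinsker's inequality, the coefficient in (16) is smaller than that in (1) by a factor of at least $16M/S$. By (3), it is optimal for Bernoulli rewards. The delay term $(P/N)\sum_i\Delta_i$ equals the lower bound at the end of the proof of Proposition 1.

**Corollary 1.** *On every connected graph with one leader, if $\bar H\ge N\max\{8,S\}$ then*
$$\Phi+P\ \lesssim\ R^*(H,T)\ \lesssim\ \Phi+P.$$
*Gated-Partition attains this rate simultaneously for all such $H$ and $T$. Taking $H=\infty$ gives the gap-free rate $M\sqrt{NT/S}+P$.*

*Proof.* Combine Proposition 1, (14), and the monotonicity of $\Phi$. The remaining term satisfies $M\sum_i\Delta_i\le MN\le\bar HM/S\le\Phi$. □

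### E. Pooling the Observations of Several Leaders

Several leaders can share their observations by signaling through arm choices. Signaling incurs regret, so we suspend it when one arm has many more samples than all the others.

Call a step $(i,s)$ after initialization *settled* if
$$\ln s\ge16\ln^2(eu),\qquad u=\sum_{j\ne i}s_j.$$

**Lemma 3.** *For $i\ne i^*$, the expected number of settled steps that ever probe $i$ is at most $C$.*

*Proof.* At a settled step, $s\ge(eu)^{16}$, so (F2) gives $x\le s$. By (F2), the earlier steps $(i,s')$ with $u\le s'<s$ were all deposits. There have been at most $2u$ withdrawals, each removing at most $s^{1/4}$ entries. Hence $x\ge s-u-2us^{1/4}\ge s/2$.

The events $\hat\mu_{i,s}>m_i+s^{-1/4}$ have probabilities at most $e^{-2\sqrt s}$, which are summable. Suppose this event fails, and put $v=s_{i^*}\le u$. Since $s^{1/4}\ge2v$,
$$Q_{i^*}(v,x)\le Q_i(s,x)=\hat\mu_{i,s}+1/s<m^*+1/v.$$
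By (4), $\hat\mu_{i^*,v}<m^*$ and $v\,\mathrm{kl}(\hat\mu_{i^*,v},m^*)>f(s/(2v))$. For fixed $s$ and $v$, (5) bounds the probability of this event by
$$e^{-f(s/(2v))}\le\frac{2v}s\,e^{-\sqrt{(3/4)\ln s}}.$$
Being settled forces $v\le e^{\sqrt{\ln s}/4}$. Summing over these $v$ gives at most $2s^{-1}e^{-\sqrt{\ln s}/3}$, which is summable in $s$. □

Assume now that the agents know the graph and the leaders. Choose one leader as the root, and assign each observed agent to one leader that sees it.

To *broadcast*, an agent plays a self-delimiting binary word using arms 1 and 2. Every other agent copies a fixed neighbor that is one step closer to the speaker. A word of length $\ell$ takes $\ell+D$ rounds, after which everyone knows the word and that the broadcast has ended. An integer $v\ge0$ needs $O(\ln(v+2))$ bits.

The root runs Stack-UCB from buffers. When it requests an arm $a$ that has $s$ past probes and an empty buffer, it starts one of two kinds of block.

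(i) *Pooled block, if the step is not settled.* Set
$$t_s=1+\Big\lfloor\frac{s}{S\ln(e+s)}\Big\rfloor.$$
Let $b$ be the advice of a uniformly random step among the last $\lceil s/2\rceil$ that probed $a$, with $b=a$ if $s=0$. The root broadcasts the block type and $(a,b,t_s)$. For $t_s$ rounds, observed agents select $a$ and all others select $b$.

The leaders then take turns broadcasting the numbers of Bernoulli successes of their assigned agents. The root fills the buffer with a uniformly random binary sequence of length $St_s$ having the reported total.

(ii) *Solo block, if the step is settled.* The root broadcasts the block type and $a$. Everyone selects $a$ for one round. After that, each other agent copies its parent in a shortest-path tree rooted at the root.

The root feeds its own samples to the routine. It keeps selecting $a$ as long as the next request with an empty buffer is a settled step for $a$. When this fails, it selects a different arm, say in round $t_0$. Each agent infers $t_0$ from its depth and the time its parent changes arms. The next block starts in round $t_0+D$.

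A uniformly random binary sequence with a binomial total is i.i.d. Bernoulli, so Lemmas 2 and 3 apply.

**Theorem 2.** *For every connected graph, set of leaders, and $T\ge1$, this policy satisfies*
$$R(T)\le C\Phi+C\,MNLD\ln^6(MN\Phi).$$
*It also satisfies (16).*

*Proof.* By round $T$, at most $n=ST$ steps are complete. Define $\nu_i$ and $\alpha_i$ with this $n$. We may count every pooled block begun when at most $n$ steps are complete. This family of blocks does not depend on the draws of $b$.

*Sampling in solo blocks.* Each such round completes a settled step. By Lemma 3, these rounds contribute at most $CM$ expected selections of each suboptimal arm.

*Sampling in pooled blocks.* A batch is ordered only after all earlier samples of its arm have been used. Observed agents therefore select arm $i$ in these rounds at most

$$\nu_i+\frac{\nu_i}{\ln(e+\nu_i)}+S \tag{17}$$

times.

For the other agents, note that every block after an arm's first has $s\ge S$, and hence $St_s\le2s$. The advice of an arm's $p$th probe can be drawn only by blocks with $p\le s<2p$, each with probability at most $2/p$. The batches of these blocks occupy disjoint sample positions in $(p,6p]$, so together they last at most $5p/S$ rounds. Unobserved agents thus select arm $i$ at most $M+10(M/S)\,\mathbb E\alpha_i$ times in expectation.

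By (6), all sampling rounds together cost $O(\Phi+MN)$.

*Signaling.* Let $U=\sum_{i\ne i^*}\nu_i$ and $\xi=\ln(e^5+U)$. A pooled block for a suboptimal arm has $s\le U$. One for $i^*$ has $s=0$ or $\ln s<16\ln^2(eU)$. In every case $\ln(e+s)\lesssim\xi^2$. Successive pooled blocks for one arm increase $s$ by a factor of at least $1+1/\ln(e+s)$. There are therefore $O(N\xi^4)$ pooled blocks.

Two consecutive solo blocks concern different arms. Between their starts, the quantity $\sum_js_j-\max_js_j$ at least doubles. After initialization this quantity is positive, nondecreasing, and at most $U$. Thus there are $O(\xi)$ such consecutive pairs and $O(N\xi^4)$ blocks in total.

Each block uses $O\big(L(D+\ln(MN)+\xi^2)\big)$ signaling rounds, including any stop signal.

If $H\le\sqrt{NST}$, then (6) gives $\mathbb EU\le H\sum_i\Delta_i\mathbb E\nu_i\lesssim\Phi^2$. Otherwise $U\le ST\le\Phi^2$. Since $\ln^6(e^5+u)$ is concave for $u\ge0$, the expected number of signaling rounds is $O(NLD\ln^6(MN\Phi))$. Each costs at most $M$, which proves the regret bound.

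For a fixed instance and graph, signaling contributes $O((\ln\ln T)^6)$ selections, and every sampling term except (17) is bounded. For each $\eta>0$, (17) is at most $(1+\eta)\nu_i+e^{1/\eta}+S$. Applying (7) proves (16). □

Because $\Phi\ge\ln T$, the second term in Theorem 2 is at most $\Phi$ once $T$ exceeds a threshold depending only on $M$ and $N$. With Proposition 1, $R^*(H,T)=\Theta(\Phi)$ for all sufficiently long horizons, for every set of leaders and uniformly over $H\ge8N$.

## IV. Illustrations

**Example 1** (***One Leader on a Cycle***)**.** Take $M\ge3$, two arms with gap $\Delta\le M^{-1/2}$, and $T\ge\Delta^{-2}$. Here $S=3$. The regret bound from (1) is at least $8M\ln T/(3\Delta)$. Theorem 1 gives $O\big((M+\ln(T\Delta^2))/\Delta\big)$, which is smaller by a factor of order at least $\min\{M,\ln T\}$.

**Example 2** (***Choosing the Leaders***)**.** Fix $H\ge8N$ and take $T$ sufficiently large. Proposition 1 and Theorem 2 give
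$$R^*(H,T)=\Theta\Big(H\Big(\frac MS+\ln\frac{eNMT}{H^2}\Big)\Big).$$
Leaders should therefore be placed to maximize the union of their closed neighborhoods. This can differ greatly from choosing the highest degrees, as in [6], when neighborhoods overlap. The network matches the order of a fusion center that sees every reward exactly when $M/S=O(\ln(eNMT/H^2))$. A dominating set, as used in [5], is not needed.

## V. Final Remarks

We showed that observing only $S$ of $M$ agents adds a regret of order $HM/S$, rather than multiplying the logarithmic term, and that this addition is unavoidable. For one leader, Corollary 1 gives a tight graph-dependent bound of the kind requested in [6].

The finite-time bounds are tight over instances with a given bound on $H$, not for each instance separately, and the universal constants are not optimized. Two questions remain open: the optimal regret when $\bar H<N\max\{8,S\}$, and the optimal short-horizon term with several leaders.

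## References

[1] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, 1985.

[2] V. Anantharam, P. Varaiya, and J. Walrand, "Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, part I," *IEEE Transactions on Automatic Control*, 1987.

[3] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, 2002.

[4] A. Garivier and O. Cappé, "The KL-UCB algorithm for bounded stochastic bandits and beyond," in *COLT*, 2011.

[5] R. K. Kolla, K. Jagannathan, and A. Gopalan, "Collaborative learning of stochastic bandits over a social network," in *Allerton Conference*, 2016.

[6] P. Landgren, V. Srivastava, and N. E. Leonard, "Social imitation in cooperative multiarmed bandits: Partition-based algorithms with strictly local information," in *IEEE Conference on Decision and Control*, 2018.

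[7] D. Martínez-Rubio, V. Kanade, and P. Rebeschini, "Decentralized cooperative stochastic bandits," in *NeurIPS*, 2019.

[8] B. Howson, S. Filippi, and C. Pike-Burke, "QuACK: A multipurpose queuing algorithm for cooperative $k$-armed bandits," arXiv:2410.23867, 2024.

[9] I. Barnea, T. Lancewicki, and Y. Mansour, "Individual regret in cooperative stochastic multi-armed bandits," in *NeurIPS*, 2025.

[10] P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, and A. Russo, "Optimal algorithms for multiplayer multi-armed bandits," in *AISTATS*, 2020.

[11] O. Avner, S. Mannor, and O. Shamir, "Decoupling exploration and exploitation in multi-armed bandits," in *ICML*, 2012.

[12] C. Rouyer and Y. Seldin, "Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits," in *COLT*, 2020.

[13] T. Jin, J. Liu, and H. Luo, "Improved best-of-both-worlds guarantees for multi-armed bandits: FTRL with general regularizers and multiple optimal arms," in *NeurIPS*, 2023.

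[14] T. Lattimore, "Refining the confidence level for optimistic bandit strategies," *Journal of Machine Learning Research*, 2018.

[15] A. Garivier, H. Hadiji, P. Ménard, and G. Stoltz, "KL-UCB-switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints," arXiv:1805.05071, 2018.

[16] T. L. Lai, "Adaptive treatment allocation and the multi-armed bandit problem," *Annals of Statistics*, 1987.

[17] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *COLT*, 2009.

[18] J. Honda and A. Takemura, "Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards," *Journal of Machine Learning Research*, 2015.

[19] P. Joulani, A. György, and C. Szepesvári, "Online learning under delayed feedback," in *ICML*, 2013.

[20] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," in *NeurIPS*, 2019.

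[21] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[22] S. Agrawal and N. Goyal, "Analysis of Thompson sampling for the multi-armed bandit problem," in *COLT*, 2012.
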